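# Provable Cost of Trajectory Preferences for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards for sequential tasks are often learned from comparisons between logged trajectories. When each step contributes a reward of order one, existing guarantees under state–action coverage lose a factor exponential in the horizon $H$. In this paper, we determine when this loss is necessary in the Bradley–Terry model. Up to factors polynomial in $H$ and logarithmic in the size of the model class, finding an $\varepsilon$-optimal policy with concentrability $C$ takes $C^2\varepsilon^{-2}e^{\Theta(\Psi)}$ comparisons. The exponent is $\Psi=H$ in general, $\Psi=B+(BH)^{1/3}$ if the value function of the behavior policy has span $B$, and $\Psi=t$ if the behavior policy mixes in $t$ steps. Thus constant mixing time removes the exponential factor, whereas constant span still costs $\exp(\Theta(H^{1/3}))$. One learner attains all three upper bounds without knowing these parameters. Our analysis adapts an idea from the theory of CutMix: a logistic loss on sums is convex in the contributions of the parts, and cutting and pasting parts certifies that it is not flat.

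## 1 Introduction

Preference feedback is a standard way to specify a task in reinforcement learning (Christiano et al., 2017). An annotator compares two trajectories, a reward model is fitted to the answers, and a policy is optimized against that model. In the offline setting, the trajectories come from a fixed behavior policy. A good policy may then have to combine steps that never occur together in the data.

Recent theory shows that this is possible from trajectory-level labels. Jia et al. (2025) and Ren and Xie (2026) prove that coverage of individual state–action pairs suffices. With scalar returns as labels, their bounds are polynomial in the horizon. With preferences, the bounds also depend on the curvature of the logistic loss over the whole range of returns. If a single step can change the log-odds of a preference by a constant, this curvature can be as small as $e^{-\Theta(H)}$. An online learner can respond by choosing closely matched comparisons (Chen et al., 2025), but an offline learner cannot. This leaves a basic question: *when does offline learning from preferences require exponentially many comparisons?*

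We answer this question using an idea of Oh and Yun (2024). They write the CutMix objective as a convex function of the contributions of individual image patches, and use cut-and-pasted inputs to show that its Hessian is nondegenerate. The preference loss has the same form, with time steps in place of patches. Their number of patches is constant, so a worst-case bound on the logistic curvature is enough for them. We let the number of parts grow, and use cutting and pasting to control the curvature itself.

### 1.1 Our Contributions

We study finite-horizon Markov decision processes (MDPs) with general finite classes of rewards and transitions.

- We bound the error of a likelihood-based learner through one parameter, the *bottleneck ratio* of the behavior policy's return distribution (Theorem 3.1). It replaces the worst-case inverse curvature.
- We prove a variance inequality for cut-and-pasted trajectories. It shows that constant mixing time gives polynomial sample complexity (Theorem 3.2).
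- We show that bounded value span reduces the exponent from $H$ to $B+(BH)^{1/3}$ (Theorem 3.3).
- We prove lower bounds that match the exponent up to a constant factor, jointly with the factor $C^2/\varepsilon^2$ (Theorem 3.4). In particular, preferences can be exponentially less informative than scalar returns, even with known deterministic transitions.

The table omits $\mathrm{poly}(H)$ and logarithmic factors.

| Behavior policy | Number of comparisons |
|---|---|
| Any Markov policy | $C^2\varepsilon^{-2}\exp(\Theta(H))$ |
| Value span at most $B$ | $C^2\varepsilon^{-2}\exp(\Theta(B+(BH)^{1/3}))$ |
| Mixing time at most $t$ | $C^2\varepsilon^{-2}\exp(\Theta(t))$ |

### 1.2 Related Works

**Offline Learning from Trajectory Labels.** Zhu et al. (2023) and Zhan et al. (2024) analyze pessimistic maximum likelihood for preferences, with coverage measured on whole trajectories. The closest works are Jia et al. (2025) and Ren and Xie (2026), who obtain guarantees under state–action coverage. These analyses convert likelihood error to reward error using a bound on the link function that holds for every pair of trajectories. To our knowledge, no earlier result determines the cost of this conversion under state–action coverage.

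**Curvature of the Logistic Loss.** Chen et al. (2025) remove the exponential dependence on the reward range by online exploration. Du et al. (2025) prove an exponential lower bound for online learning from binary ratings of single segments. In ranking, the error is known to depend on the Laplacian and effective resistances of the comparison graph (Shah et al., 2016; Hendrickx et al., 2019). Our bottleneck ratio plays a similar role for the graph of all trajectories.

**Recombining Trajectories.** Cheikhi and Russo (2023) relate the benefit of temporal difference learning to how quickly trajectories cross. Our variance inequality combines the splicing idea of Oh and Yun (2024) with the coupling method for Markov chains (Marton, 1996; Paulin, 2015). We also use a form of the path method of Diaconis and Stroock (1991).

## 2 Problem Setting

### 2.1 Data Distribution

The MDP has finite state layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set, a single initial state, transitions $P^*_h$, and rewards $r_h^*(s,a)\in[0,1]$. After step $H$, it stays in a single terminal state with zero reward.

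For a per-step function $f$ and a trajectory $\tau$, let $f(\tau)=\sum_h f_h(s_h,a_h)$. Let $J_{P,f}(\pi)$ be its expectation under transitions $P$ and policy $\pi$. We abbreviate $J_f=J_{P^*,f}$ and $J=J_{r^*}$. The law of $(s_h,a_h)$ under $P^*$ and $\pi$ is $d_h^\pi$.

**Definition 2.1 (Preference Data).** Let $\mu$ be an unknown Markov behavior policy. A sample $(\tau,\tau',y)$ is generated as follows.

1. Draw $\tau$ and $\tau'$ independently by running $\mu$. Their returns are $R=r^*(\tau)$ and $R'=r^*(\tau')$.
2. Draw $y\in\{\pm1\}$ with $\mathbb P[y=1\mid\tau,\tau']=\sigma(R-R')$, where $\sigma(u)=1/(1+e^{-u})$.

The learner observes $n$ independent samples, but no rewards or returns. It knows finite classes $\mathcal P\ni P^*$ and $\mathcal R\ni r^*$, where all rewards take values in $[0,1]$. Expectations refer to Definition 2.1 unless stated otherwise.

### 2.2 Learning Method

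Fix $\delta\in(0,1)$ and set $\iota=\log(6|\mathcal R||\mathcal P|/\delta)$. Let $\widehat{\mathcal R}$ contain the rewards whose log-likelihood

$$\sum_{i=1}^n\log\sigma\big(y_i(r(\tau_i)-r(\tau_i'))\big)$$

is within $\iota$ of the maximum over $\mathcal R$. Define $\widehat{\mathcal P}$ in the same way from the log-likelihood of the transitions in $\tau_1,\dots,\tau_n$. The learner outputs a Markov policy

$$\hat\pi\in\arg\max_\pi\ \min_{r\in\widehat{\mathcal R},\,P\in\widehat{\mathcal P}}\big\{J_{P,r}(\pi)-\hat b(r)\big\},\qquad \hat b(r)=\frac1n\sum_{i=1}^n r(\tau_i).$$

This is the pessimistic method of Zhan et al. (2024) with an empirical baseline; see also Uehara and Sun (2022). Our contribution is its analysis.

### 2.3 Conditions on the Behavior Policy

We use three standard quantities.

- The *concentrability* of $\pi$ is $C_\pi=\max_{h,s,a}d_h^\pi(s,a)/d_h^\mu(s,a)$, with $0/0=0$.
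- The *span* is at most $B$ if $|V_h^\mu(s)-V_h^\mu(s')|\le B$ for all $h$ and $s,s'\in\mathcal S_h$. Here $V^\mu_h$ is the value function of $\mu$.
- The *mixing time* is at most $t$ if, for all $h$ and $s,s'\in\mathcal S_h$, the laws of $s_{h+t}$ under $\mu$ started from $s$ and from $s'$ are within $1/2$ in total variation.

We take $B,t\in\{1,\dots,H\}$. The choices $B=H$ and $t=H$ impose no restriction. Mixing time $t$ implies span at most $\sum_{i\ge0}2^{-\lfloor i/t\rfloor}=2t$.

**Definition 2.2 (Bottleneck Ratio).** For $x\in\mathbb R$, let

$$\psi(x)=\mathbb P[R\le x]\,\mathbb P[R>x],\qquad \varphi(x)=\mathbb E\,e^{-|R-x|}.$$

The bottleneck ratio is $\Lambda=\sup_x\psi(x)/\varphi(x)$.

The ratio is large when some level has substantial return mass on both sides and little mass nearby.

## 3 Main Results

We begin with a guarantee that holds for every Markov behavior policy.

**Theorem 3.1.** *With probability at least $1-\delta$, every Markov policy $\pi$ satisfies the following:*

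- *(Accurate reward model): For every $r\in\widehat{\mathcal R}$, including the maximum likelihood estimate,*
$$\big|(J_r(\pi)-J_r(\mu))-(J(\pi)-J(\mu))\big|\le 900\,C_\pi(1+\Lambda)H^3\sqrt{\iota/n}.$$
- *(Competes with every covered policy):*
$$J(\pi)-J(\hat\pi)\le 1000\,C_\pi(1+\Lambda)H^3\sqrt{\iota/n}.$$

The proof is in Appendix B. It remains to bound $\Lambda$ in terms of the MDP. The next theorem, proved in Appendix C, shows that mixing removes the exponential dependence on $H$, although returns may still spread over an interval of length $H$.

**Theorem 3.2.** *Suppose the mixing time is at most $t$. Then:*

- *(Small bottleneck): $\Lambda\le4He^{4t}$.*
- *(Polynomial in the horizon): For any Markov policy $\pi$, $O(C_\pi^2H^8e^{8t}\iota/\varepsilon^2)$ samples ensure $J(\hat\pi)\ge J(\pi)-\varepsilon$ with probability at least $1-\delta$.*

Span often replaces mixing time in reinforcement learning bounds. Here it gives a different rate, which we prove in Appendix D.

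**Theorem 3.3.** *Suppose the span is at most $B$. Then:*

- *(Bound on the bottleneck): $\Lambda\le2\exp(16B+9(BH)^{1/3})$.*
- *(Cube root of the horizon): For any Markov policy $\pi$, $O(C_\pi^2H^6e^{32B+18(BH)^{1/3}}\iota/\varepsilon^2)$ samples ensure $J(\hat\pi)\ge J(\pi)-\varepsilon$ with probability at least $1-\delta$.*

Our last theorem shows that no learner improves these exponents by more than a constant factor.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $4\le C\le2^{H/2}$ and $0<\varepsilon\le1/(8H)$, and choose one of these cases:*

- *(No condition): $\Psi=H$.*
- *(Span at most $B$): $\Psi=B+(BH)^{1/3}$.*
- *(Mixing time at most $t$): $\Psi=t$.*

*There are two instances satisfying the chosen condition that differ only in their rewards. They have two actions, a uniform behavior policy, and $C_\pi\le C$ for every $\pi$. Any learner whose suboptimality is below $\varepsilon/2$ with probability at least $3/4$ on each instance needs*

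$$n\ge c\,C^2e^{c\Psi}/\varepsilon^2.$$

*In the first and third cases, the transitions are deterministic.*

The proof is in Appendix E. In these instances, $O(C)$ trajectories labeled with exact returns identify the reward with probability $3/4$. The difficulty therefore comes from the type of feedback.

The factor $C^2$ is also notable, since scalar labels need a number of samples only linear in $C$ (Jia et al., 2025). Taking $t=1$ and $H=2\lceil\log_2C\rceil$ shows that no bound polynomial in $H$ can have a smaller power of $C$.

## 4 Overview of Analysis

### 4.1 Curvature and the Return Distribution

Following Oh and Yun (2024), we regard the loss as a function of the contributions $r_h(s,a)$ of the parts. It is convex in these variables, however the reward model is parameterized. Its population Hessian at $r^*$ in direction $f$ is within a factor of four of

$$\mathcal E(f):=\mathbb E\Big[e^{-|R-R'|}\big(f(\tau)-f(\tau')\big)^2\Big].\tag{1}$$

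Maximum likelihood makes $\mathcal E(r-r^*)$ small. Replacing the weight in (1) by $e^{-H}$ gives the usual exponential loss.

We instead connect two trajectories through a chain of others, one for each integer between their returns. The link at level $x$ is needed with probability $2\psi(x)$, and its error is $O(\sqrt{\mathcal E(f)}/\varphi(x))$. This gives

$$\mathbb E|f(\tau)-f(\tau')|\le8H(1+\Lambda)\sqrt{\mathcal E(f)}\tag{2}$$

for every function $f$ of a trajectory. The Markov property then transfers (2) to any policy with state–action coverage.

**Remark 4.1.** The ratio $\Lambda$ cannot be removed from (2). For $f=\mathbf 1\{R>x\}$, the left side is $2\psi(x)$. The weight in (1) factorizes across $x$, so $\mathcal E(f)\le\varphi(x)^2/2$.

### 4.2 Mixing and Bounded Span

Intermediate returns come from cutting and pasting. Cut a short window from a trajectory and paste in another with the same endpoints. The return changes by at most the window length. If this edit moves the return across $x$, then one of the two trajectories has return near $x$.

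Oh and Yun (2024) show that single-patch replacements span all directions of their loss. We prove a quantitative counterpart for Markov chains: replacements of windows of length $8t$ control the variance of *every* function of the trajectory. The difficulty is that a new window may fail to rejoin the old path. We charge each failure to the next martingale difference, with a coefficient small enough to be absorbed.

Bounded span does not allow such edits, because states of equal value may never merge. It only makes the conditional expected return a martingale with $\lceil H/B\rceil$ increments of size $O(B)$. After reaching $x$, this martingale ends within distance $L\ge16B$ of $x$ with probability at least $\frac12e^{-O(BH/L^2)}$. A return at that distance has weight $e^{-L}$. Balancing $L$ against $BH/L^2$ gives the cube root, as in one-dimensional trapping problems (Donsker and Varadhan, 1979). A random walk stopped at two distant barriers shows that this balance is tight.

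**Practical Insights.** A wide range of returns does not by itself make preferences uninformative. The obstacle is a gap in the return distribution. Comparisons across a gap reveal which side is better, but reveal little about the size of the difference. That size matters when a policy combines steps or chooses between random outcomes.

## 5 Conclusion

We determined the exponential cost of offline learning from Bradley–Terry trajectory preferences under state–action coverage. The exponent is of order $H$ in general, $B+(BH)^{1/3}$ under bounded span, and $t$ under mixing. All three upper bounds follow from one property of the return distribution.

**Limitation and Future Work.** We have not optimized the polynomial factors in $H$ or the constants in the exponents. Our results are statistical, and computing $\hat\pi$ may be expensive. We assume realizability, a transition class, and a single Markov behavior policy. Model-free learners and data pooled from several policies are natural next steps.

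## A Proof Preliminaries

We write $\mathrm{Hel}^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2=1-\sum\sqrt{pq}$, so that $\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$. Let $\mathsf B(u)$ be the Bernoulli law with parameter $\sigma(u)$.

### A.1 Confidence Sets

The first lemma is the standard likelihood argument (Zhang, 2006).

**Lemma A.1.** *With probability at least $1-\delta$, all of the following hold:*

- *$r^*\in\widehat{\mathcal R}$ and $P^*\in\widehat{\mathcal P}$.*
- *Every $r\in\widehat{\mathcal R}$ satisfies $\sqrt{\mathcal E(r-r^*)}\le56H\sqrt{\iota/n}$.*
- *For every $P\in\widehat{\mathcal P}$, the trajectory laws of $\mu$ under $P$ and $P^*$ are within $\sqrt{3\iota/n}$ in total variation.*
- *Every $r\in\mathcal R$ satisfies $|\hat b(r)-J_r(\mu)|\le H\sqrt{\iota/(2n)}$.*

*Proof.* Consider a family of $N$ laws containing the true law $p^*$. Let $\ell_p$ be the log-likelihood ratio of $p$ to $p^*$ on $n$ samples. We have $\mathbb E e^{\ell_p}\le1$ and $\mathbb Ee^{\ell_p/2}\le e^{-n\mathrm{Hel}^2(p,p^*)}$. By Markov's inequality and a union bound, except with probability $2Ne^{-\iota}$, every $p$ satisfies

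$$\ell_p\le\iota,\qquad \ell_p/2\le\iota-n\,\mathrm{Hel}^2(p,p^*).$$

The first inequality puts $p^*$ in the confidence set. Every member of that set has $\ell_p\ge-\iota$, and hence $\mathrm{Hel}^2(p,p^*)\le3\iota/(2n)$.

Apply this to the laws of $\tau$ indexed by $\mathcal P$, and to the laws of $(\tau,\tau',y)$ indexed by $\mathcal R$. The factors unknown to the learner cancel in the likelihood ratios. This gives the first and third claims.

For $f=r-r^*$, we have $|f(\tau)-f(\tau')|\le2H$. Lemma F.1 therefore gives

$$\frac{\mathcal E(f)}{2048H^2}\le\mathbb E\,\mathrm{Hel}^2\big(\mathsf B(R-R'),\mathsf B(r(\tau)-r(\tau'))\big)\le\frac{3\iota}{2n},$$

which proves the second claim. By Hoeffding's inequality, the fourth fails with probability at most $2|\mathcal R|e^{-\iota}$. The three failure probabilities sum to at most $\delta$. $\square$

### A.2 Change of Measure

We need an $L^1$ analogue, for differences of values, of the change of measure of Jia et al. (2025).

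**Lemma A.2.** *For every per-step function $f$ and Markov policy $\pi$ with $C_\pi<\infty$,*

$$|J_f(\pi)-J_f(\mu)|\le2C_\pi H\,\mathbb E|f(\tau)-f(\tau')|.$$

*Proof.* Let $Q_h,V_h$ be the value functions of $\mu$ for the reward $f$. The performance difference identity (Kakade and Langford, 2002) states that

$$J_f(\pi)-J_f(\mu)=\sum_h\mathbb E_{(s,a)\sim d_h^\pi}[Q_h(s,a)-V_h(s)].$$

Put $\bar f=f(\tau)-\mathbb Ef(\tau)$. Since $\mu$ is Markov, the past is independent of $a_h$ given $s_h$. Hence, whenever $d_h^\mu(s,a)>0$,

$$Q_h(s,a)-V_h(s)=\mathbb E[\bar f\mid s_h=s,a_h=a]-\mathbb E[\bar f\mid s_h=s].$$

Because $d_h^\pi\le C_\pi d_h^\mu$, the absolute value of each term has $d_h^\pi$-mean at most $C_\pi\mathbb E|\bar f|$. Jensen's inequality gives $\mathbb E|\bar f|\le\mathbb E|f(\tau)-f(\tau')|$. $\square$

## B Proof for a General Behavior Policy

### B.1 Chaining through Intermediate Returns

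**Lemma B.1.** *Inequality (2) holds for every real function $f$ of a trajectory.*

*Proof.* Write $f=f(\tau)$, $f'=f(\tau')$ and $\mathcal E=\mathcal E(f)$. For $k\in\{0,\dots,H\}$, define the local mean

$$m_k=\mathbb E[e^{-|R-k|}f]/\varphi(k).$$

Let $K=\lceil R\rceil$ and $K'=\lceil R'\rceil$. By the triangle inequality,

$$\mathbb E|f-f'|\le2\,\mathbb E|f-m_K|+\mathbb E|m_K-m_{K'}|.\tag{3}$$

We first compare neighboring local means. Jensen's inequality gives

$$(m_k-m_{k+1})^2\le\frac{\mathbb E[e^{-|R-k|-|R'-k-1|}(f-f')^2]}{\varphi(k)\varphi(k+1)}\le\frac{e^2\mathcal E}{\varphi(k)^2}.$$

Here we used $|R-R'|\le|R-k|+1+|R'-k-1|$ and $\varphi(k+1)\ge\varphi(k)/e$. The event $\min(K,K')\le k<\max(K,K')$ has probability $2\psi(k)$. Therefore,

$$\mathbb E|m_K-m_{K'}|\le\sum_{k=0}^{H-1}2\psi(k)|m_k-m_{k+1}|\le2eH\Lambda\sqrt{\mathcal E}.\tag{4}$$

Next, let $p_k=\mathbb P[K=k]$ and $\mathcal E_k=\mathbb E[\mathbf 1_{K=k}\,e^{-|R-R'|}(f-f')^2]$. On $\{K=k\}$ we have $|R-k|\le1$. Thus $\varphi(k)\ge p_k/e$, and Jensen's inequality gives

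$$\mathbb E[\mathbf 1_{K=k}(f-m_k)^2]\le\frac{\mathbb E[\mathbf 1_{K=k}\,e^{-|R'-k|}(f-f')^2]}{\varphi(k)}\le\frac{e\,\mathcal E_k}{\varphi(k)}.$$

Using Cauchy–Schwarz twice and $\sum_k\mathcal E_k=\mathcal E$, we obtain

$$\mathbb E|f-m_K|\le\sum_k\sqrt{\frac{e\,p_k\mathcal E_k}{\varphi(k)}}\le e\sqrt{(H+1)\mathcal E}.\tag{5}$$

Substitute (4) and (5) into (3), and use $2e\sqrt{H+1}\le8H$. $\square$

### B.2 Proof of Theorem 3.1

We work on the event of Lemma A.1 and assume $C_\pi<\infty$. The proof has three steps.

**Step 1: Reward error.** For $r\in\widehat{\mathcal R}$ and $f=r-r^*$, Lemmas A.1, A.2 and B.1 give

$$|J_f(\pi)-J_f(\mu)|\le896\,C_\pi(1+\Lambda)H^3\sqrt{\iota/n}.\tag{6}$$

This is the first claim.

**Step 2: Transition error.** Fix $P\in\widehat{\mathcal P}$, and let $\tilde d_h$ be the law of $(s_h,a_h)$ under $\mu$ and $P$. Compare the joint laws $d_h^\mu\otimes P_h^*$ and $d_h^\mu\otimes P_h$ through $\tilde d_h\otimes P_h$. Each of the two distances is at most the distance between the trajectory laws, so

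$$\mathbb E_{d_h^\mu}\mathrm{TV}\big(P_h(\cdot\mid s,a),P^*_h(\cdot\mid s,a)\big)\le2\sqrt{3\iota/n}.$$

Let $W_h\in[0,H]$ be the value function of $\pi$ under $(P,r)$. Telescoping gives

$$J_{P,r}(\pi)-J_r(\pi)=\sum_h\mathbb E_{d_h^\pi}\big\langle P_h(\cdot\mid s,a)-P^*_h(\cdot\mid s,a),\,W_{h+1}\big\rangle.$$

Consequently,

$$|J_{P,r}(\pi)-J_r(\pi)|\le2C_\pi H^2\sqrt{3\iota/n}.\tag{7}$$

**Step 3: Pessimism.** Let $(P,r)$ attain the learner's inner minimum at $\pi$. The confidence sets contain the truth and $\hat\pi$ is a maximizer, so

$$J(\hat\pi)-\hat b(r^*)\ge J_{P,r}(\pi)-\hat b(r).$$

With $f=r-r^*$, it follows that

$$J(\pi)-J(\hat\pi)\le|J_f(\pi)-J_f(\mu)|+|J_{P,r}(\pi)-J_r(\pi)|+2H\sqrt{\iota/(2n)}.$$

The second claim follows from (6), (7) and $C_\pi\ge1$. $\square$

## C Proof for Mixing

### C.1 Cut-and-Pasted Trajectories

Divide a trajectory into blocks $Z_1,Z_2,\dots$, where $Z_j$ lists $(a_h,s_{h+1})$ for $4t(j-1)<h\le4tj$. Blocks after $m=\lceil H/(4t)\rceil\le H$ are trivial.

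The worst-case total variation distance between rows of a Markov kernel is submultiplicative under composition. Hence two copies of a block, started from any two states of a layer, can be coupled to end in the same state with probability at least $15/16$.

For each $j\le m$, construct a pair $(\tau,\tilde\tau)$ as follows.

1. Draw the first $j-1$ blocks and use them in both trajectories.
2. Draw $Z_j$ and $\tilde Z_j$ independently given this prefix.
3. Draw $Z_{j+1}$ and $\tilde Z_{j+1}$ from the coupling above. Let $A_j$ be the event that their final states agree.
4. On $A_j$, draw one continuation and use it in both trajectories. Otherwise, continue independently.

Each trajectory has the law induced by $\mu$. On $A_j$, their rewards differ in at most $8t$ steps.

**Lemma C.1.** *For every real function $F$ of a trajectory,*

$$\operatorname{Var}F(\tau)\le2\sum_{j=1}^m\lambda_j^2,\qquad \lambda_j^2:=\mathbb E\big[(F(\tau)-F(\tilde\tau))^2\mathbf 1_{A_j}\big],$$

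*where $\lambda_j$ is computed under the $j$-th construction.*

*Proof.* Let $G_j=\mathbb E[F(\tau)\mid Z_1,\dots,Z_j]$ and $D_j=G_j-G_{j-1}$. Writing $\|\cdot\|$ for the $L^2$ norm, we have $\operatorname{Var}F=\sum_{j\le m}\|D_j\|^2$ and $D_{m+1}=0$.

Fix $j$, and use tildes for the same functions evaluated on $\tilde\tau$. Let $\mathcal G$ be generated by the first $j$ blocks of both trajectories. The conditional independence in step 2 gives $\|G_j-\tilde G_j\|=\sqrt2\|D_j\|$.

Given the first $j+1$ blocks of both trajectories, $A_j$ is determined and $F(\tau)-F(\tilde\tau)$ has mean $G_{j+1}-\tilde G_{j+1}$. Therefore,

$$\mathbb P[A_j\mid\mathcal G]\,(G_j-\tilde G_j)=\mathbb E[(F(\tau)-F(\tilde\tau))\mathbf 1_{A_j}\mid\mathcal G]-\mathbb E[(D_{j+1}-\tilde D_{j+1})\mathbf 1_{A_j}\mid\mathcal G].\tag{8}$$

The coupling has the correct conditional marginals, so $\mathbb E[D_{j+1}\mid\mathcal G]=0$. Since $\mathbb P[A_j^c\mid\mathcal G]\le1/16$, Cauchy–Schwarz gives

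$$\big|\mathbb E[D_{j+1}\mathbf 1_{A_j}\mid\mathcal G]\big|=\big|\mathbb E[D_{j+1}\mathbf 1_{A_j^c}\mid\mathcal G]\big|\le\tfrac14\,\mathbb E[D_{j+1}^2\mid\mathcal G]^{1/2}.$$

The same holds for $\tilde D_{j+1}$. Taking norms in (8), we obtain

$$\tfrac{15\sqrt2}{16}\|D_j\|\le\lambda_j+\tfrac12\|D_{j+1}\|.$$

Now take the Euclidean norm over $j$ and use $D_{m+1}=0$:

$$\Big(\tfrac{15\sqrt2}{16}-\tfrac12\Big)\sqrt{\operatorname{Var}F}\le\Big(\sum_j\lambda_j^2\Big)^{1/2}.$$

The square of the constant on the left exceeds $1/2$. $\square$

### C.2 Proof of Theorem 3.2

Apply Lemma C.1 to $F=\mathbf 1\{R>x\}$, whose variance is $\psi(x)$. Suppose $A_j$ occurs and $F(\tau)\ne F(\tilde\tau)$. The two returns then lie on opposite sides of $x$ and differ by at most $8t$, so one is within $4t$ of $x$. Hence

$$\lambda_j^2\le2\,\mathbb P[|R-x|\le4t]\le2e^{4t}\varphi(x).$$

Summing over $j$ gives $\psi(x)\le4He^{4t}\varphi(x)$. The sample bound follows from Theorem 3.1. $\square$

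## D Proof for Bounded Span

We prove Theorem 3.3 in three steps. Fix $x\in\mathbb R$.

**Step 1: A martingale with few increments.** Let $T=\lceil H/B\rceil\le2H/B$ and $h_j=\min\{1+jB,H+1\}$. For $0\le j\le T$, define

$$M_j=\sum_{h<h_j}r_h^*(s_h,a_h)+V^\mu_{h_j}(s_{h_j}).$$

This is a martingale with $M_0=\mathbb ER$ and $M_T=R$. Given the history up to $s_{h_j}$, the variable $M_{j+1}$ lies in an interval of length $2B$: the new rewards contribute at most $B$, and so does the span. This interval contains the conditional mean $M_j$. Thus $|M_{j+1}-M_j|\le2B$.

**Step 2: Reaching the level.** Let $\nu$ be the first $j$ with $|M_j-x|\le B$, or $\infty$ if there is none. If $M_0\le x$, the martingale crosses $x$ whenever $R>x$. If $M_0>x$, it does so whenever $R\le x$. One endpoint of a crossing step is within $B$ of $x$. In both cases,

$$\mathbb P[\nu\le T]\ge\psi(x).$$

**Step 3: Ending near the level.** Put

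$$L=16B+4(BH)^{1/3},\qquad Y_j=\frac{M_j-x}{L},\qquad u(y)=\max\{1-y^2,0\}^2.$$

The increments of $Y$ are at most $\beta=2B/L\le1/8$ in absolute value. On $\{\nu\le T\}$, we have $|Y_\nu|\le1/16$ and hence $u(Y_\nu)\ge1/2$. On each event $\{\nu=j\}$, apply Lemma F.2 conditionally to the remaining steps. Since $u(y)\le\mathbf 1\{|y|<1\}$, this gives

$$\mathbb P[|R-x|<L]\ge\mathbb E\,u(Y_T)\ge\tfrac12e^{-9\beta^2T}\psi(x).$$

We have $9\beta^2T\le72BH/L^2\le5(BH)^{1/3}$. Therefore,

$$\varphi(x)\ge e^{-L}\,\mathbb P[|R-x|<L]\ge\tfrac12e^{-16B-9(BH)^{1/3}}\psi(x).$$

The sample bound follows from Theorem 3.1. $\square$

## E Proof for the Lower Bounds

The proof of Theorem 3.4 has four steps:

1. Reduce the problem to finding a direction of small curvature (Section E.1).
2. Build an initial segment that produces the factor $C^2$ (Section E.2).
3. Append two deterministic lanes to obtain the exponents $H$, $t$ and $B$ (Section E.3).
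4. Append a stopped random walk instead to obtain $(BH)^{1/3}$ (Section E.4).

Throughout, the actions are $\{0,1\}$ and $\mu$ is uniform.

### E.1 Reduction to Testing

**Lemma E.1.** *Consider two instances with the same transitions and with returns $R_\pm=R_0\pm\theta U$, where $U(\tau)\in[0,1]$ and $0<\theta\le1/4$. Let $J_\pm$ and $J_0$ be the policy values for $R_\pm$ and $R_0$. Suppose*

$$\max_\pi J_+(\pi)+\max_\pi J_-(\pi)\ge2\max_\pi J_0(\pi)+\varepsilon.\tag{9}$$

*Then any learner as in Theorem 3.4 needs $n\ge1/(6\theta^2\mathcal E_0)$, where*

$$\mathcal E_0=\mathbb E\big[e^{-|R_0(\tau)-R_0(\tau')|}(U(\tau)-U(\tau'))^2\big].$$

*Proof.* We have $J_++J_-=2J_0$, also for history-dependent policies. By (9), the two suboptimalities of any policy sum to at least $\varepsilon$. The learner's two success events are thus disjoint, and the two data laws have total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. The trajectories have the same law in both instances, so Lemma F.1 bounds this divergence by $3n\theta^2\mathcal E_0$. $\square$

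### E.2 The Initial Segment

Let $q=\lfloor\log_2C\rfloor-2$. Then $0\le q\le H/2-2$ and $2^q\ge C/8$.

During the first $q$ steps, the state is *active* or *inactive*, and it starts active. In the active state, action $1$ pays $1$ and stays active, while action $0$ pays $0$ and moves to the inactive state. The inactive state pays $0$ in these steps and stays inactive.

Let $X$ be $q$ minus the reward collected in this segment. A trajectory is active at step $q+1$ exactly when $X=0$, which has probability $2^{-q}$. For $1\le j\le q$, we have $\mathbb P[X=j]=2^{j-1-q}$. Hence

$$\mathbb Ee^{-X}\le2^{-q}\Big(1+\frac1{e-2}\Big)\le3\cdot2^{-q}.\tag{10}$$

Three properties will apply to both constructions.

- (Coverage): Only the first $q+1$ actions will affect the state, and each sequence of them has probability $2^{-q-1}$ under $\mu$. Thus $C_\pi\le2^{q+2}\le C$ for every $\pi$.
- (Span): Let $g_h=V_h^\mu(\text{active})-V_h^\mu(\text{inactive})$. For $h\le q$, we have $g_h=(1+g_{h+1})/2$, so $|g_h|\le\max\{1,|g_{q+1}|\}$.
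- (Mixing): From the two states of a layer $h\le q$, the next-state laws are at distance $1/2$. Further steps cannot increase this distance.

### E.3 Two Deterministic Lanes

Fix an integer $1\le k\le\lceil H/2\rceil$. In the active state at step $q+1$, action $a$ pays $\frac12\pm\varepsilon a$ and enters lane $a$. Each lane lasts $k-1$ further steps. In lane $1$, every step pays $1$. In lane $0$, every step pays the action taken.

Inactive trajectories receive nothing. From step $q+k+1$ onward, all trajectories share one state with zero reward. By Section E.2, both the span and the mixing time are at most $k$.

Take $\theta=\varepsilon$, and let $U$ indicate the choice of lane $1$. The largest value of $R_0$ is $\bar R=q+k-\frac12$. It is attained in lane $1$, and also in lane $0$ by always playing $1$ there. Thus $\max J_+=\bar R+\varepsilon$ and $\max J_-=\max J_0=\bar R$, which gives (9).

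We now bound $\mathcal E_0$. A trajectory with $U=1$ has $R_0=\bar R$. For an inactive trajectory, $\bar R-R_0\ge X+k-1$. In lane $0$, we have $X=0$ and $\bar R-R_0\sim\mathrm{Binomial}(k-1,\frac12)$. Since $(1+e^{-1})/2\le e^{-1/3}$, inequality (10) gives

$$\mathcal E_0=2\cdot2^{-q-1}\,\mathbb E\big[e^{-(\bar R-R_0)}\mathbf 1_{U=0}\big]\le3\cdot4^{-q}e^{-(k-1)/3}.$$

By Lemma E.1,

$$n\ge\frac{4^qe^{(k-1)/3}}{18\varepsilon^2}.$$

**What We Have So Far.** The choices $k=\lceil H/2\rceil$ and $k=\lceil t/2\rceil$ prove the first and third cases of Theorem 3.4. If $H<48B^2$, then $(BH)^{1/3}<4B$, and $k=\lceil B/2\rceil$ proves the second case. It remains to treat $H\ge48B^2$.

### E.4 A Stopped Random Walk

Set

$$L=\big\lfloor(H/(6B^2))^{1/3}\big\rfloor\ge2,\qquad T=\Big\lfloor\frac{H-q-1}{B}\Big\rfloor\ge\frac H{4B},\qquad\theta=2L\varepsilon\le\frac14.$$

**Construction.** After step $q$, every step pays $\frac12$ plus a correction. Only trajectories that are active at step $q+1$ receive corrections.

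At step $q+1$, action $a$ sets a position $z_0=a$ and has correction $\pm\theta(a+L)/(2L)$. This is followed by $T$ rounds of $B$ steps, in which actions have no effect. On entering round $i$, the environment draws a uniform sign $\xi_i$ if $|z_{i-1}|<L$, and sets $\xi_i=0$ otherwise. The state records $\xi_i$ and $z_i=z_{i-1}+\xi_i$. Each step of the round has correction

$$\xi_i\Big(\frac14\pm\frac{\theta}{2LB}\Big).$$

Any remaining steps have no correction. All rewards lie in $[0,1]$.

Future signs have mean zero, so from any state after step $q$, the expected sum of the remaining corrections is at most $B/2$ in absolute value. Together with Section E.2, this bounds the span by $B$.

**Values.** Let $b=q+(H-q)/2$. An inactive trajectory has $R_0=b-X$ and $U=0$. An active trajectory has

$$R_0=b+\frac{B(z_T-a)}4,\qquad U=\frac{z_T+L}{2L}.$$

Since $\mathbb E[z_T\mid a]=a$, we have $\max J_0=b$. Staying active and choosing $a=1$ gives $J_+=b+\theta(L+1)/(2L)$. Choosing $a=0$ instead gives $J_-=b-\theta/2$. These sum to $2b+\varepsilon$, so (9) holds.

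**Absorption.** From any position, the expected time for simple random walk to reach $\pm L$ is at most $L^2$. Each group of $2L^2$ rounds therefore stops the walk with conditional probability at least $1/2$. The probability $p$ that an active trajectory has $|z_T|<L$ satisfies

$$p\le2^{-\lfloor T/(2L^2)\rfloor}\le2e^{-T/(3L^2)}\le2e^{-BL/2}.$$

The last inequality uses $T\ge H/(4B)$ and $H\ge6B^2L^3$.

**Curvature.** Pairs with different values of $U$ are of two kinds. Below, $X'$ is the value of $X$ for the partner trajectory.

*Case 1: One trajectory is active and has $|z_T|<L$.* It has $R_0\ge b-BL/4$. The weight of the pair in $\mathcal E_0$ is at most $e^{BL/4-X'}$, whether the partner is active or inactive. By (10), such pairs contribute at most

$$2\cdot2^{-q}p\cdot e^{BL/4}\cdot3\cdot2^{-q}\le12\cdot4^{-q}e^{-BL/4}.$$

*Case 2: One trajectory has $z_T=L$, and its partner is inactive or has $z_T=-L$.* The first has $R_0\ge b+B(L-1)/4\ge b+BL/8$. The partner has $R_0\le b-X'$. By (10), such pairs contribute at most $6\cdot4^{-q}e^{-BL/8}$.

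Hence $\mathcal E_0\le18\cdot4^{-q}e^{-BL/8}$, and Lemma E.1 gives

$$n\ge\frac{4^qe^{BL/8}}{432L^2\varepsilon^2}.$$

Finally, $L^2\le512e^{BL/16}$. Since $B\le(BH)^{1/3}$ here, we also have $BL\ge\frac14(BH)^{1/3}\ge\frac18\big(B+(BH)^{1/3}\big)$. This proves the second case and completes the proof of Theorem 3.4. $\square$

## F Technical Lemmas

The first lemma is used in Sections A.1 and E.1.

**Lemma F.1.** *For all $u,v\in\mathbb R$ and $|w|\le1/4$,*

$$\mathrm{Hel}^2(\mathsf B(u),\mathsf B(v))\ge\frac{e^{-|u|}}{512}\min\{1,(u-v)^2\},\qquad \mathrm{KL}\big(\mathsf B(u+w)\,\|\,\mathsf B(u-w)\big)\le3w^2e^{-|u|}.$$

*Proof.* For the first claim, we may assume $u\le0$ by symmetry. For $z\in[u-1,u+1]$, we have $1-\sigma(z)\ge\sigma(-1)\ge1/4$ and $\sigma(z)\ge e^u\sigma(-1)\ge e^u/4$. Thus

$$(\sqrt\sigma)'(z)=\tfrac12\sqrt{\sigma(z)}\,(1-\sigma(z))\ge e^{u/2}/16.$$

Since $\sqrt\sigma$ is increasing, $|\sqrt{\sigma(u)}-\sqrt{\sigma(v)}|\ge e^{u/2}\min\{1,|u-v|\}/16$. The squared Hellinger distance is at least half the square of the left side.

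The KL divergence in the second claim is a Bregman divergence of $z\mapsto\log(1+e^z)$. It therefore equals $2w^2\sigma'(z)$ for some $z$ with $|z-u|\le|w|$. Now use $\sigma'(z)\le e^{-|z|}\le e^{1/4}e^{-|u|}$. $\square$

The second lemma is used in Appendix D.

**Lemma F.2.** *Let $u(y)=\max\{1-y^2,0\}^2$. If $\mathbb E\zeta=0$ and $|\zeta|\le\beta\le1/8$, then $\mathbb E\,u(y+\zeta)\ge e^{-9\beta^2}u(y)$ for every $y\in\mathbb R$.*

*Proof.* The function $u$ is continuously differentiable. Its second derivative is $12y^2-4$ for $|y|<1$ and zero for $|y|>1$. Hence $u$ is convex on each of the half-lines $y\ge1/\sqrt3$ and $y\le-1/\sqrt3$, and $u(y)+2y^2$ is convex on $\mathbb R$.

Suppose $|y|>1/\sqrt2$. Since $1/\sqrt2-1/8>1/\sqrt3$, the point $y+\zeta$ stays in one of these half-lines. Jensen's inequality gives $\mathbb E\,u(y+\zeta)\ge u(y)$.

Otherwise $u(y)\ge1/4$, and Jensen's inequality for $u(y)+2y^2$ gives

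$$\mathbb E\,u(y+\zeta)\ge u(y)-2\beta^2\ge(1-8\beta^2)\,u(y)\ge e^{-9\beta^2}u(y).$$

The last step uses $-\log(1-z)\le z+z^2$ with $z=8\beta^2\le1/8$. $\square$
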